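# A short coupling proof that reversible jump MCMC converges to birth-and-death MCMC

Claude

*Autonomous unpublished manuscript*

**Summary.** Cappé, Robert and Rydén (2003) proved that, for mixture models, a sequence of reversible jump samplers with rare birth proposals converges weakly, once time is speeded up, to the birth-and-death sampler of Stephens (2000). We give an elementary proof of their theorem. When the samplers are driven by the same random numbers, any given number of their initial moves eventually coincide and the times of these moves converge, so that the paths converge almost surely. We keep the original assumptions that the component parameter space is Polish, that the birth rate, prior and likelihood are positive, and that the limiting process does not explode. The continuity and domination conditions are replaced by measurability and finiteness.

*Keywords:* Birth-and-death process, common random numbers, coupling, MCMC algorithms, mixture distribution, rescaling, Skorohod topology

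## 1. Introduction

A posterior distribution on a space of varying dimension can be simulated in discrete time, by the reversible jump MCMC (RJMCMC) method of Green (1995), or in continuous time, by a birth-and-death process. The second approach goes back to Preston (1976) and Ripley (1977), and Stephens (2000) developed it for mixtures; we refer to it as BDMCMC. Cappé, Robert and Rydén (2003, Theorem 1) linked the two by showing that BDMCMC is a weak limit, in the Skorohod topology, of rescaled RJMCMC samplers.

Their proof, the only one we know of, compares the Markov renewal kernels of the samplers. It first establishes locally uniform convergence of the rescaled probabilities of leaving a state. It then obtains locally uniform convergence of the kernels, by telescoping bounds and dominated convergence. Together with continuity of the limiting kernel, this allows a theorem of Karr (1975) to be applied.

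In this paper we prove the same theorem from one limit of real numbers and an induction on the number of moves. No integral has to be estimated, and no convergence theorem for Markov processes is used. The idea is to count a *proposed* birth as an event, whether or not it is accepted. A state with $k$ components then has only $k+1$ types of event, with explicit probabilities. If the types are selected with common random numbers, the samplers eventually make the same choices and visit exactly the same states. Continuity in the state is therefore never needed.

The ingredients have been used before. The pointwise limits in Lemma 1 below, which we rederive, appear in the informal discussion of Cappé *et al.* (2003, Section 4.2). Sharing the variables that generate the jump chains and the holding times is the common random numbers coupling of stochastic simulation, described for instance by Anderson and Koyama (2014, Section 3.2). Matching jump times by a piecewise linear change of time is also standard; see, for example, Böttcher (2014, Lemma 4.1). For a different sampler on a finite state space, Vogels *et al.* (2026, Theorem 3.1) show convergence of the rescaled waiting times and of the jump probabilities. Our contribution is to arrange these ingredients into a short proof of the full theorem, under weaker assumptions and with an almost sure conclusion.

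Section 2 defines the samplers. Section 3 states the theorem and notes its analogue for split-and-combine moves, and Section 4 contains a brief discussion. The proof is in Appendix A.

## 2. The two MCMC methodologies

### 2.1. Mixture models

A mixture with $k$ components is described by $\theta=(c_1,\dots,c_k)$, where $c_i=(w_i,\phi_i)$. The weights $w_i$ are positive and sum to one, and the parameters $\phi_i$ belong to a space $\Phi$. These vectors form the space $\Theta^{(k)}$, and $\Theta$ is the topological disjoint union of the $\Theta^{(k)}$, $k\ge1$. The target density is proportional to $L(\theta)r(\theta)$, where $L$ is the likelihood and $r$ the prior density.

For $c=(w,\phi)\in(0,1)\times\Phi$, the state $\theta\cup c$ is obtained by multiplying the weights of $\theta$ by $1-w$ and adding the component $c$. For $k\ge2$, the state $\theta\setminus c_i$ is obtained by deleting $c_i$ and renormalising the weights. Since $\Theta$ contains no empty mixture, no death takes place when $k=1$.

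### 2.2. Birth-and-death MCMC

In a state $\theta\in\Theta^{(k)}$, births occur at rate $\beta(\theta)$, and the new component $c$ has density $h(\theta;c)$. In the state $\theta\cup c$, the component $c=(w,\phi)$ dies at rate

$$
\delta(\theta;c)=\frac{L(\theta)r(\theta)}{L(\theta\cup c)\,r(\theta\cup c)}\times\frac1{k+1}\times\frac{\beta(\theta)h(\theta;c)}{(1-w)^{k-1}}. \tag{1}
$$

We say that a birth has *type* $0$ and that the death of the $i$-th component has type $i$. The rates of these types form the vector $q(\theta)=(q_0(\theta),\dots,q_k(\theta))$, where

$$
q_0(\theta)=\beta(\theta),\qquad q_i(\theta)=\delta(\theta\setminus c_i;c_i)\quad(1\le i\le k),
$$

with $q_1(\theta)=0$ if $k=1$. Let $\lambda(\theta)=\sum_i q_i(\theta)$. The BDMCMC process $\{\theta(t)\}$ remains in $\theta$ for an exponential time of rate $\lambda(\theta)$. Independently of this time, it then makes a move of type $i$ with probability $q_i(\theta)/\lambda(\theta)$.

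### 2.3. Reversible jump MCMC

In a state $\theta\in\Theta^{(k)}$, the $N$-th RJMCMC sampler proposes a birth or a death with respective probabilities

$$
b_N(\theta)=1-e^{-\beta(\theta)/N},\qquad d_N(\theta)=e^{-\beta(\theta)/N}.
$$

For a birth, it draws $c$ from $h(\theta;\cdot)$ and accepts $\theta\cup c$ with probability $\min\{1,A_N(\theta;c)\}$, where

$$
A_N(\theta;c)=\frac{L(\theta\cup c)\,r(\theta\cup c)}{L(\theta)r(\theta)}\times\frac{d_N(\theta\cup c)}{b_N(\theta)}\times\frac{(1-w)^{k-1}}{h(\theta;c)}, \tag{2}
$$

with $A_N=\infty$ if $h=0$. For a death, it chooses $i$ uniformly in $\{1,\dots,k\}$ and accepts $\theta\setminus c_i$ with probability $\min\{1,1/A_N(\theta\setminus c_i;c_i)\}$. A death proposal is rejected if $k=1$. We write $\theta^N(t)$ for the state after $\lfloor Nt\rfloor$ iterations.

An iteration is called an *event of type* $0$ if it proposes a birth, accepted or not. It is an *event of type* $i\ge1$ if it proposes and accepts the death of the $i$-th component. The probabilities of these events form the vector $p^N(\theta)$, where

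$$
p_0^N(\theta)=b_N(\theta),\qquad p_i^N(\theta)=\frac{d_N(\theta)}{k}\min\left\{1,\frac1{A_N(\theta\setminus c_i;c_i)}\right\}\quad(1\le i\le k), \tag{3}
$$

with $p_1^N(\theta)=0$ if $k=1$. Let $\mu_N(\theta)=\sum_i p_i^N(\theta)$. An iteration that is not an event leaves the state unchanged.

## 3. Convergence of reversible jump to continuous time samplers

### 3.1. Convergence to BDMCMC

Let $D_\Theta[0,\infty)$ be the space of right-continuous $\Theta$-valued paths with left limits. All samplers are started from the same distribution $\nu$, and we assume the following.

(B0) $\Phi$ is Polish, that is, separable and completely metrisable.

(B1) The functions $\beta$, $r$ and $L$ are measurable with values in $(0,\infty)$, and the proposal density $h$ is finite and jointly measurable.

(B2) The BDMCMC process started from $\nu$ has its paths in $D_\Theta[0,\infty)$.

Condition (B0) is assumption (A0) of Cappé *et al.* (2003), and (B2) is the standing assumption made just before their theorem. Their assumptions (A1)–(A3) require $\beta$, $r$ and $L$ to be positive and continuous, and $h$ to be continuous in $\theta$ and locally dominated by an integrable function. These imply (B1). The following result, proved in Appendix A, therefore contains their Theorem 1.

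**THEOREM 1.** *Under (B0)–(B2), the processes $\{\theta(t)\}$ and $\{\theta^N(t)\}$, $N\ge1$, all started from $\nu$, can be defined on one probability space so that the following holds almost surely. There are increasing homeomorphisms $\gamma_N$ of $[0,\infty)$ such that, for every $T<\infty$,*

(i) *$\sup_{t\le T}|\gamma_N(t)-t|\to0$ as $N\to\infty$;*

(ii) *for all sufficiently large $N$, $\theta^N(\gamma_N(t))=\theta(t)$ for all $t\le T$.*

*In particular, $\{\theta^N(t)\}$ converges weakly to $\{\theta(t)\}$ in the Skorohod topology on $D_\Theta[0,\infty)$.*

### 3.2. Convergence to other continuous time processes

Cappé *et al.* (2003, Section 4.3) also compute the limiting rates when births and deaths are replaced by the split-and-combine moves of Richardson and Green (1997). In that sampler a split is proposed with probability $s_N(\theta)=1-e^{-\eta(\theta)/N}$. Otherwise a uniformly chosen pair of components is proposed for a deterministic combination.

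Suppose that a split takes $\theta\in\Theta^{(k)}$ to $\theta'$, and let $\rho$ be the continuous time rate of the reverse move, given by their equation (6). The acceptance ratio $A_N$ of the split then satisfies

$$
\frac N{A_N}=\binom{k+1}2\rho\times\frac{Ns_N(\theta)}{\eta(\theta)\{1-s_N(\theta')\}}\longrightarrow\binom{k+1}2\rho .
$$

This is equation (4) below, with the number of pairs in place of the number of components. Let type $0$ be a proposed split, let the other types be the accepted combinations, and let the candidate $c$ consist of the index of the component to be split and the auxiliary variable. Appendix A then applies unchanged. Theorem 1 thus holds for these samplers too, provided that $\Phi$ and the space of the auxiliary variable are Polish, the moves and rates are measurable, the rates are finite, $\eta>0$, and the continuous time sampler satisfies (B2).

## 4. Discussion

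Karr's theorem allows the approximating chains to visit states that are only close to those of the limit, and this is why it calls for continuity and local uniformity. Here all samplers draw new components from the same density $h$, so the states can be made equal. A path of the limit visits finitely many states in a bounded time interval, and convergence is needed only at those states.

The coupling also applies to discontinuous summaries of the output. For any real function $g$ on $\Theta$ and any $T<\infty$, it gives

$$
\int_0^T g(\theta^N(t))\,dt\longrightarrow\int_0^T g(\theta(t))\,dt\qquad\text{almost surely}.
$$

Indeed, by (5) below, for large $N$ both sides are finite sums of the same values of $g$, and their weights converge.

Like the original theorem, Theorem 1 gives no rate of convergence. It also says nothing about the relative efficiency of the samplers for fixed $N$.

## A. Proof of Theorem 1

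We use two textbook facts.

(F1) For a probability kernel $K$ from a measurable space into a Polish space, there is a measurable function $H$ such that $H(x,W)$ has law $K(x,\cdot)$ for every $x$, when $W$ is uniform on $(0,1)$ (Kallenberg, 2002, Lemma 3.22).

(F2) Paths $x_N$ converge to $x$ in the Skorohod topology if there are increasing homeomorphisms $\gamma_N$ of $[0,\infty)$ such that $|\gamma_N(t)-t|$ and the distance between $x_N(\gamma_N(t))$ and $x(t)$ tend to zero uniformly on bounded intervals (Ethier and Kurtz, 1986, Chap. 3, Proposition 5.3 and Remark 5.4).

The following lemma is the only place where formulas (1) and (2) are used.

**LEMMA 1.** *For every fixed $\theta$ and $c$, $A_N(\theta;c)\to\infty$ and $Np^N(\theta)\to q(\theta)$ as $N\to\infty$.*

*Proof.* We have $Nb_N\to\beta$ and $d_N\to1$ pointwise. For $\theta\in\Theta^{(k)}$, (1) and (2) thus give

$$
\frac N{A_N(\theta;c)}=(k+1)\,\delta(\theta;c)\times\frac{Nb_N(\theta)}{\beta(\theta)\,d_N(\theta\cup c)}\longrightarrow(k+1)\,\delta(\theta;c). \tag{4}
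$$

The limit is finite, so $A_N(\theta;c)\to\infty$. For $k\ge2$, apply this to the state $\theta\setminus c_i$, which has $k-1$ components, and to $c_i$. The minimum in (3) eventually equals $1/A_N$, and hence $Np_i^N(\theta)\to q_i(\theta)$. Finally $Np_0^N(\theta)\to\beta(\theta)$, and $p^N_1=q_1=0$ when $k=1$. □

*Proof of Theorem 1.*

*Step 1: the coupling.* For a non-negative vector $a=(a_0,\dots,a_k)$ with positive sum, and for $v\in(0,1)$, let

$$
I(a,v)=\min\left\{i:\ v\le\frac{a_0+\dots+a_i}{a_0+\dots+a_k}\right\}.
$$

If $V$ is uniform, $I(a,V)$ equals $i$ with probability proportional to $a_i$. The value $I(a,v)$ does not change when $a$ is multiplied by a positive constant. It is also locally constant in $a$, unless $v$ equals one of the $k+1$ ratios above.

By (F1), choose $H$ such that $H(\theta,W)$ has density $h(\theta;\cdot)$ when $W$ is uniform. Let $X_0\sim\nu$ and the uniform variables $U_n,V_n,W_n,Z_n$, $n\ge0$, all be independent. Put $X_0^N=X_0$ and $T_0^N=T_0=0$. We define states and times recursively.

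(a) *BDMCMC.* If $X_n=\theta$, set

$$
T_{n+1}-T_n=-\frac{\log U_n}{\lambda(\theta)},\qquad i=I(q(\theta),V_n).
$$

Let $X_{n+1}=\theta\cup H(\theta,W_n)$ if $i=0$, and $X_{n+1}=\theta\setminus c_i$ if $i\ge1$.

(b) *RJMCMC.* If $X_n^N=\theta$, set

$$
T^N_{n+1}-T^N_n=\frac1N\min\left\{m\ge1:\ (1-\mu_N(\theta))^m\le U_n\right\},\qquad i=I(p^N(\theta),V_n).
$$

Define $X^N_{n+1}$ from $\theta$, $i$ and $W_n$ as in (a), except that $X_{n+1}^N=\theta$ if $i=0$ and $Z_n>A_N(\theta;H(\theta,W_n))$.

Let $\theta(t)=X_n$ for $t\in[T_n,T_{n+1})$, and let $\theta^N(t)=X_n^N$ for $t\in[T_n^N,T_{n+1}^N)$.

Rule (a) is the definition of the BDMCMC process. Rule (b) simulates the $N$-th RJMCMC sampler from one event to the next. Indeed, from state $\theta$, the next event of that sampler occurs at the $m$-th iteration and has type $i$ with probability $(1-\mu_N(\theta))^{m-1}p_i^N(\theta)$. This is the joint law produced by $U_n$ and $V_n$. For type $0$, the variables $W_n$ and $Z_n$ supply the proposal and the acceptance test. After each event the sampler starts afresh, by the strong Markov property.

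Almost surely, $T_n\to\infty$. For the number of components changes at each $T_n$, so a finite limit of the $T_n$ would be a time at which the path has no left limit, contrary to (B2). Moreover, $V_n$ is independent of $X_n$. Hence, almost surely, no $V_n$ equals one of the ratios associated with $q(X_n)$. From now on we fix an outcome with these two properties.

*Step 2: the moves eventually agree.* We show by induction that, for each $n$,

$$
X_n^N=X_n\ \text{ for all sufficiently large }N,\qquad\text{and}\qquad T_n^N\to T_n. \tag{5}
$$

This is true for $n=0$. Assume it for $n$ and write $\theta=X_n$, so that (a) and (b) start from the same state $\theta$ when $N$ is large. By Lemma 1, for all sufficiently large $N$,

$$
I(p^N(\theta),V_n)=I(Np^N(\theta),V_n)=I(q(\theta),V_n)\qquad\text{and}\qquad A_N(\theta;H(\theta,W_n))\ge1 .
$$

Both rules then select the same move, and it is not rejected. Thus $X_{n+1}^N=X_{n+1}$. Lemma 1 also gives $N\mu_N(\theta)\to\lambda(\theta)\in(0,\infty)$, whence, for large $N$,

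$$
T_{n+1}^N-T_n^N=\frac1N\left\lceil\frac{\log U_n}{\log(1-\mu_N(\theta))}\right\rceil\longrightarrow-\frac{\log U_n}{\lambda(\theta)}=T_{n+1}-T_n .
$$

This proves (5).

*Step 3: the change of time.* Put $\gamma_N(T_n)=T_n^N$ for every $n$, and interpolate linearly. Both sequences of times increase strictly from zero to infinity, since $T_{n+1}^N-T_n^N\ge1/N$. So $\gamma_N$ is an increasing homeomorphism of $[0,\infty)$.

Given $T$, choose $n$ with $T_n>T$. By linearity and (5),

$$
\sup_{t\le T}|\gamma_N(t)-t|\le\max_{j\le n}|T_j^N-T_j|\longrightarrow0,
$$

which is (i). For $t\in[T_j,T_{j+1})$ we have $\theta^N(\gamma_N(t))=X_j^N$ and $\theta(t)=X_j$. By (5), these states agree for all $j<n$ once $N$ is large, which is (ii).

By (F2), the paths converge almost surely in the Skorohod topology, and hence they converge weakly. □
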